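\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\pma{\textsc{pma}\xspace}
\newcommand\proposals{\texttt{Truncated Proposals}\xspace}
\newcommand\weighted{\texttt{Weighted Greedy}\xspace}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{Periodic Messages on a Shared Link without Buffering:\\
a Polynomially Small Idle Fraction Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Cloud-RAN, antennas and their processing units exchange periodic messages over a shared link. Without buffers, each message crosses two contention points separated by a fixed delay. For sufficiently many messages of a common size $\tau$ and period $P$, Guiraud and Strozecki proved that collisions can always be avoided when the \emph{load} of the link is at most $2/5$.

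We prove that, when $m=P/\tau$ exceeds an absolute constant, a schedule exists for all delays up to load $1-80\,m^{-1/9}\ln m$. When the delays take at most $k$ values, a schedule exists up to load $1-(4k+2)/\sqrt m$. For fixed $k\geq 2$ and any $\tau\geq 2$, this idle fraction is optimal up to a constant factor. Both guarantees are existence results, which rest on a truncated stable matching algorithm and a fixed point theorem. We also derive from a theorem of M.~Hall a polynomial-time algorithm for load $1/2$, the largest constant that is valid for all instances.
\end{abstract}

\section{Introduction}

In a Cloud Radio Access Network (C-RAN), the signal of an antenna is processed in a remote data center. The antenna sends one message per period and must receive the answer after a very short time. Sharing one link among many antennas lowers the cost of the network, but messages that compete for the link have to wait in buffers. Since the traffic is known in advance, one may try to choose the emission times so that no message ever waits.

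This is the \emph{Periodic Message Assignment} problem, or \pma. There are $n$ messages, each of which occupies the link for $\tau$ units of time in every period of length $P$. Message $i$ returns through the link, in the opposite direction, exactly $d_i$ units of time after its first passage. The emission times must avoid all collisions in both directions. A period has room for at most $m=P/\tau$ messages, and the ratio $n/m$ is the load. In this article, we ask \textbf{how much of the link must be left idle} for a solution to exist \textbf{whatever the delays}.

\paragraph*{Related Works}

Barth, Guiraud and Strozecki~\cite{BGS} introduced the problem and solved it up to load $1/3$. The closest work to ours is that of Guiraud and Strozecki~\cite{GS}. They give polynomial-time algorithms for load $2/5$, with any $\tau$ and more than $205$ messages, and for load $(\sqrt5-1)/2$ with $\tau=1$. They also reduce the general case to $\tau=1$ by doubling the load.

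The case $\tau=1$ is in fact settled by a theorem of M.~Hall~\cite{Hall} on abelian groups, which yields a solution whenever $n<P$. (The infeasible instance of load $8/10$ reported in~\cite{GS} must therefore have $\tau>1$.) By the recent proof of the K\'ezdy--Snevily conjecture~\cite{HHW}, the emission times can then even be consecutive. Together with the doubling reduction, Hall's theorem gives a load close to $1/2$ for any $\tau$. For prime $P$, the proof of the packing theorem of Karasev and Petrov~\cite{KP} also reaches $1/2$. We know of no published guarantee above $1/2$ for arbitrary $\tau$.

Our tools come from other areas. We use the algorithm of Gale and Shapley~\cite{GaleShapley}, with the opposite preferences that appear in Galvin's theorem on list edge coloring~\cite{Galvin}. Stopping this algorithm after a few rounds was studied in~\cite{FKPS,HMV}, and the count behind Lemma~\ref{lem:arcs}(c) is of the kind used there. Our bound on the number of arcs adapts a principle from the study of conservation laws: a monotone conservative map is a contraction in $L^1$, and it does not increase the total variation if it commutes with translations~\cite{CT,CM}. The randomized algorithm of Sec.~\ref{sec:greedy} is a variant of the nibble method~\cite{Rodl}. It rescales weights to make them martingales, as is done for edge coloring in~\cite{Kahn,BSVW}.

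\paragraph*{Contributions}

Our main contribution is Theorem~\ref{th:main}: for $m$ larger than an absolute constant, every instance with
\[ n\leq m-80\,m^{8/9}\ln m \]
has a solution. The constant $2/5$ is thus replaced by a load that tends to $1$ at a polynomial rate, uniformly in $\tau$ and in the delays.

The main difficulty comes from delays shared by many messages. To align $k$ such delays on a common grid by simultaneous Diophantine approximation leaves an error of order $m^{-1/k}$, which is useless for large $k$. Our second contribution, Theorem~\ref{th:few}, removes $k$ from the exponent: with at most $k$ distinct delays, the condition $n\leq m-(4k+2)\sqrt m$ is sufficient.

Our third contribution shows that a polynomial loss is unavoidable. By Theorem~\ref{th:lower}, for $\tau\geq2$, $m\geq16$ and $n\geq m-\sqrt m/10$, some instance with two delays has no solution. Hence, for fixed $k\geq2$ and any $\tau\geq2$, the number of messages that can always be scheduled is $m-\Theta(\sqrt m)$. For $\tau=1$, it is at least $m-1$.

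Theorems~\ref{th:few} and~\ref{th:main} rely on a fixed point theorem, and we do not claim that their solutions can be found in polynomial time. On the algorithmic side, Theorem~\ref{th:half} records what follows from Hall's theorem: a quadratic algorithm for all instances of load at most $1/2$. Table~\ref{tab} gathers these statements.

\begin{table}[ht]
\centering
\caption{Guarantees on the load, with $m=P/\tau$.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Instances & Load & Conclusion & Reference\\
\hline
$n>205$ & $\leq 2/5$ & solved in time $O(n^2)$ & \cite{GS}\\
all & $\leq 1/2$ & solved in time $O(n^2)$ & Th.~\ref{th:half}\\
at most $k$ delays & $\leq 1-(4k+2)/\sqrt m$ & a solution exists & Th.~\ref{th:few}\\
$m$ large enough & $\leq 1-80\,m^{-1/9}\ln m$ & a solution exists & Th.~\ref{th:main}\\
two delays, $\tau\geq2$, $m\geq16$ & $\geq 1-1/(10\sqrt m)$ & may have no solution & Th.~\ref{th:lower}\\
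\hline
\end{tabular}
\end{table}

\paragraph*{Organization of the Paper}

Sec.~\ref{sec:model} defines \pma and its continuous version, and Sec.~\ref{sec:half} treats load $1/2$. Instances with few delays are solved in Sec.~\ref{sec:few}. This result is the starting point of Sec.~\ref{sec:general}, where arbitrary delays are handled. Sec.~\ref{sec:lower} presents the instances without solution.

\section{Modeling the Shared Link}\label{sec:model}

We follow the terminology of~\cite{GS}. An instance of \pma consists of an integer \textbf{period} $P$, an integer \textbf{size} $\tau$ and $n\geq1$ messages with integer \textbf{delays} $d_i\in[0,P)$. An \textbf{assignment} gives each message an integer \textbf{offset} $o_i$. Modulo $P$, message $i$ then uses $[o_i,o_i+\tau)$ in the \textbf{first period} and $[o_i+d_i,o_i+d_i+\tau)$ in the \textbf{second period}. The assignment is \textbf{valid} if no time is used twice in either period. We write $m=P/\tau$, which need not be an integer. The \textbf{load} is $n/m$.

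These definitions still make sense when all quantities are real and each period is a copy of the circle $\RR/P\ZZ$. Nothing is lost by working with real offsets.

\begin{lemma}\label{lem:round}
If $P$, $\tau$ and the delays are integers, and the real offsets $o_i$ are valid, then the offsets $\lfloor o_i\rfloor$ are valid.
\end{lemma}
\begin{proof}
Messages $i$ and $j$ avoid each other in the first period exactly when $o_j-o_i\in[\tau,P-\tau]+P\ZZ$. The integer $\lfloor o_j\rfloor-\lfloor o_i\rfloor$ is at distance less than $1$ from $o_j-o_i$, so it lies in the same closed interval with integer endpoints. The second period is handled in the same way, since $\lfloor o_i+d_i\rfloor=\lfloor o_i\rfloor+d_i$.
\end{proof}

In Sec.~\ref{sec:few} and~\ref{sec:general}, instances are real and time is rescaled so that \emph{the size is $1$ and the period is $m$}. The \textbf{meta-delay} of message $i$ is $\lfloor d_i/\tau\rfloor$, that is $\lfloor d_i\rfloor$ after rescaling. An \textbf{arc} is always half-open, of the form $[a,b)$, and the whole circle counts as one arc. A finite union of arcs is an \textbf{elementary set}, and $|H|$ denotes the length of such a set $H$. Elementary sets are closed under Boolean operations and rotations, and an elementary set of length $0$ is empty.

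The next lemma is the \texttt{Shortest-Longest} rule of~\cite{BGS}, applied inside one arc.

\begin{lemma}\label{lem:train}
Let the size be $1$ and let $I$ be an arc of length $v+1$, with $v$ an integer. Any set of at most $v$ messages of meta-delay $\alpha$ can be scheduled without collision inside $I$ in the first period and inside $I+\alpha$ in the second period.
\end{lemma}
\begin{proof}
Let $I=[a,a+v+1)$. Give the messages the offsets $a,a+1,\dots$ in order of nondecreasing delay. In the second period, consecutive starting times differ by at least $1$, and they all lie in $[a+\alpha,a+\alpha+v)$.
\end{proof}

\section{An Algorithm for Load One Half}\label{sec:half}

Hall~\cite{Hall} proved that, if $a_1,\dots,a_n\in\ZZ/n\ZZ$ have sum $0$, there are distinct $x_1,\dots,x_n\in\ZZ/n\ZZ$ such that the $x_i+a_i$ are distinct. His proof finds them in $O(n^2)$ operations, by at most $n$ chains of at most $n$ exchanges. We combine it with the doubling reduction of~\cite{GS}. The only addition is a shift of the second period, which makes the sum vanish.

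\begin{theorem}\label{th:half}
Every instance of load at most $1/2$ has a valid assignment, which can be found in $O(n^2)$ arithmetic operations. For every $\lambda>1/2$, some instance of load at most $\lambda$ has no valid assignment.
\end{theorem}
\begin{proof}
Let $\Lambda=P/n\geq2\tau$ and write $d_i=a_i\Lambda+r_i$, with $a_i\in\ZZ$ and $0\leq r_i<\Lambda$. Choose $u\in\{0,\dots,n-1\}$ such that $n$ divides $u+\sum a_i$. For the $u$ messages with the largest $r_i$, replace $(a_i,r_i)$ by $(a_i+1,r_i-\Lambda)$. Now $n$ divides $\sum a_i$, and all $r_i$ lie in some interval $[c-\Lambda/2,c+\Lambda/2]$. Take the $x_i$ given by Hall's theorem and let $o_i=x_i\Lambda+\max(0,c-r_i)$. Then
\[ o_i+d_i=c+(x_i+a_i)\Lambda+\max(0,r_i-c). \]
As $\tau\leq\Lambda/2$, message $i$ stays in $x_i\Lambda+[0,\Lambda)$ in the first period and in $c+(x_i+a_i)\Lambda+[0,\Lambda)$ in the second. In each period these arcs are disjoint, and Lemma~\ref{lem:round} gives integer offsets.

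For the second claim, take $P=4\tau-2$ and two messages of delays $0$ and $2\tau-1$. The first period forces the difference of the offsets to lie in $[\tau,3\tau-2]$ modulo $P$. Adding $2\tau-1$ gives a value in $[P-\tau+1,P+\tau-1]$, which is a collision in the second period. The load $\tau/(2\tau-1)$ tends to $1/2$.
\end{proof}

\section{Messages with Few Delays}\label{sec:few}

In this section, the meta-delays take $k$ values $\alpha_1,\dots,\alpha_k$, and $n_j$ messages have meta-delay $\alpha_j$. We look for disjoint elementary sets $H_1,\dots,H_k$ whose translates $H_j+\alpha_j$ are also disjoint. By Lemma~\ref{lem:train}, the set $H_j$ can receive $|H_j|$ messages, up to a loss of $2$ for each of its arcs. We must therefore control both the lengths of these sets and their number of arcs.

\subsection{Truncated Proposals}

The procedure \proposals takes elementary sets $S_1,\dots,S_k$ and an integer $T\geq1$. The \textbf{list} of a point $x$ of the first period is $\{j \mid x\in S_j\}$. The point goes through its list in increasing order, and with index $j$ it proposes to the point $x+\alpha_j$ of the second period. A point of the second period keeps the proposal of largest index and rejects the others. All points act simultaneously, for $T$ rounds.

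Formally, let $Q_j^0=\emptyset$ and, for $t\geq0$,
\begin{align*}
R_j^t&=\{x\in Q_j^t \mid x+\alpha_j\in Q_l^t+\alpha_l\text{ for some }l>j\},\\
Q_j^{t+1}&=\{x\in S_j \mid x\in R_l^t\text{ for every }l<j\text{ such that }x\in S_l\},\\
H_j^t&=Q_j^t\setminus R_j^t.
\end{align*}
Thus $Q_j^t$ is the set of points that have proposed with index $j$ by round $t$, and $R_j^t$ is the set of those for which this proposal has been rejected. The output is $H_j=H_j^T$ for $1\leq j\leq k$. All these sets are elementary. The first two rules are monotone for inclusion, so $Q_j^t$ and $R_j^t$ grow with $t$.

At round $t$, the indices with which a point has proposed form an initial segment of its list, and all of them except possibly the last are rejected. Hence the sets $H_j^t$ are disjoint. A point of $\bigcup_j(Q_j^t+\alpha_j)$ belongs to $H_j^t+\alpha_j$ for exactly one $j$, the largest index proposed to it. Hence the sets $H_j^t+\alpha_j$ are disjoint too, and
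\begin{equation}\label{eq:h}
h^t:=\sum_j|H_j^t|=\Big|\bigcup_j(Q_j^t+\alpha_j)\Big|.
\end{equation}
In particular, $h^t$ is nondecreasing in $t$.

A point has \textbf{failed} if all indices of its list are rejected, which includes the case of an empty list. Let $f^t$ be the length of the set of failed points at round $t$, and let $q^t=\sum_j|Q_j^t|$. In round $t+1$, a point makes one new proposal if it has not failed and is in no $H_j^t$. Otherwise it makes none. Therefore
\begin{equation}\label{eq:work}
q^{t+1}-q^t=m-h^t-f^t.
\end{equation}

A change in one list could be expected to spread to exponentially many points in $T$ rounds. Equation~\eqref{eq:work} shows that the growth is only linear.

\begin{lemma}\label{lem:stable}
If two inputs give the same list to every point outside an elementary set $Z$, then their outputs satisfy $\sum_j|H_j\triangle H'_j|\leq4T|Z|$.
\end{lemma}
\begin{proof}
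First assume that $S'_j=S_j\setminus Z$ for all $j$. By induction on $t$, we have $Q_j'^{\,t}\subseteq Q_j^t$ and $R_j'^{\,t}\subseteq R_j^t$. Thus $h'^{\,t}\leq h^t$ by~\eqref{eq:h}. A point outside $Z$ that has failed for $S'$ has also failed for $S$, so $f'^{\,t}\leq f^t+|Z|$. Summing~\eqref{eq:work} over $t<T$ gives
\[ \sum_j|Q_j^T\setminus Q_j'^{\,T}|=q^T-q'^{\,T}\leq T|Z|. \]
It follows that
\[ \sum_j|R_j^T\setminus R_j'^{\,T}|=(q^T-h^T)-(q'^{\,T}-h'^{\,T})\leq T|Z|. \]
Since $H_j\triangle H'_j\subseteq(Q_j^T\setminus Q_j'^{\,T})\cup(R_j^T\setminus R_j'^{\,T})$, we obtain the bound $2T|Z|$ in this case. In general, compare each of the two inputs with $(S_j\setminus Z)_j=(S'_j\setminus Z)_j$.
\end{proof}

\subsection{Counting the Arcs}

We now use inputs of a very simple form. Given a vector of \textbf{thresholds} $\sigma\in[0,m]^k$, let $H_j(\sigma)$ be the output for $S_j=[0,\sigma_j)$.

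\begin{lemma}\label{lem:arcs}
For all $\sigma,\sigma'\in[0,m]^k$:
\begin{itemize}
\item[(a)] $\sum_j|H_j(\sigma)\triangle H_j(\sigma')|\leq4T\sum_j|\sigma_j-\sigma'_j|$;
\item[(b)] the sets $H_j(\sigma)$ have at most $2T(k+1)$ maximal arcs in total;
\item[(c)] if some threshold equals $m$, then $\sum_j|H_j(\sigma)|\geq m-km/(T+1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Claim (a) is a special case of Lemma~\ref{lem:stable}.

For (b), we may assume that no $H_j$ is the whole circle, since otherwise there is a single arc. The procedure commutes with rotations, so the input $(S_j+\delta)_j$ has output $(H_j+\delta)_j$. For $\delta>0$, this input agrees with $(S_j)_j$ outside $[0,\delta)\cup\bigcup_j[\sigma_j,\sigma_j+\delta)$. By Lemma~\ref{lem:stable},
\[ \sum_j|H_j\triangle(H_j+\delta)|\leq4T(k+1)\delta. \]
When $\delta$ is small enough, the left side is $2\delta$ times the number of maximal arcs.

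For (c), let $\sigma_j=m$, so that $j$ belongs to every list. By induction on $t$, we have $Q_l^t=\emptyset$ for all $l>j$, and $R_j^t=\emptyset$. No point ever fails, and~\eqref{eq:work} gives
\[ km\geq q^{T+1}=\sum_{t=0}^T(m-h^t)\geq(T+1)(m-h^T).\qedhere \]
\end{proof}

\subsection{Choosing the Thresholds}

Consider the families of disjoint arcs contained in an elementary set $H$ whose lengths are $v_1+1,v_2+1,\dots$, with positive integers $v_r$. The \textbf{capacity} of $H$ is the largest value of $\sum_r v_r$ over these families. It is at least $|H|$ minus twice the number of maximal arcs of $H$. Let $c_j(\sigma)$ be the capacity of $H_j(\sigma)$. By Lemma~\ref{lem:train}, a valid assignment exists as soon as $c_j(\sigma)\geq n_j$ for all $j$.

We find such thresholds with Kakutani's theorem~\cite{Kakutani}. Let $\Phi$ map each point of a nonempty compact convex set $K\subseteq\RR^k$ to a nonempty convex subset of $K$. The theorem states that, if the graph of $\Phi$ is closed, then $z\in\Phi(z)$ for some $z$.

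\begin{theorem}\label{th:few}
Every instance, real or integer, with at most $k$ distinct meta-delays and $n\leq m-(4k+2)\sqrt m$ has a valid assignment. This applies in particular to instances with at most $k$ distinct delays.
\end{theorem}
\begin{proof}
We may assume that there are exactly $k$ meta-delays. The hypothesis implies $\sqrt m>6$, and we let $T=\lfloor\sqrt m/2\rfloor$.

The vector $c(\sigma)=(c_j(\sigma))_j$ takes finitely many values, all in $[0,m]^k$. Let $V(\sigma)$ be the set of values that $c$ takes in every neighborhood of $\sigma$, and let $G(\sigma)$ be its convex hull. It contains $c(\sigma)$. Since there are finitely many values, $G(\sigma')\subseteq G(\sigma)$ for all $\sigma'$ close enough to $\sigma$. We claim that every $\gamma\in G(\sigma)$ satisfies
\begin{equation}\label{eq:gamma}
0\leq\gamma_j\leq c_j(\sigma)\ \text{ for all }j,\qquad \sum_j\gamma_j\geq\sum_j|H_j(\sigma)|-4T(k+1).
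\end{equation}
By convexity, it is enough to treat the case where $\gamma=c(\sigma^{(r)})$ along a sequence $\sigma^{(r)}\to\sigma$. The bound on the sum then follows from Lemma~\ref{lem:arcs}(a) and (b). Next, fix $j$ and choose for each $r$ a family of arcs realizing the capacity $\gamma_j$ of $H_j(\sigma^{(r)})$. Along a subsequence, these families have the same lengths and their starting points converge. Up to sets of length $0$, the limit arcs are disjoint and, by Lemma~\ref{lem:arcs}(a), contained in $H_j(\sigma)$. The exceptional sets are elementary, hence empty. Thus $\gamma_j\leq c_j(\sigma)$.

For $z\in K=[-m,2m]^k$, let $\bar z$ be the point of $[0,m]^k$ closest to $z$, and let
\[ \Phi(z)=\{\bar z+(n_1,\dots,n_k)-\gamma \mid \gamma\in G(\bar z)\}. \]
This is a nonempty compact convex subset of $K$. The graph of $\Phi$ is closed, because $\bar z$ depends continuously on $z$ and $G(\sigma')\subseteq G(\sigma)$ near $\sigma$. Take a fixed point $z$ and let $\sigma=\bar z$. There is $\gamma\in G(\sigma)$ such that $z_j-\sigma_j=n_j-\gamma_j$ for all $j$.

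If $\gamma_j>n_j$, then $z_j<\sigma_j$, which forces $\sigma_j=0$. Then $H_j(\sigma)$ is empty and $\gamma_j=0$ by~\eqref{eq:gamma}, a contradiction. Hence $\gamma_j\leq n_j$ for all $j$. If one of these inequalities is strict, then $z_j>\sigma_j$, which forces $\sigma_j=m$. Lemma~\ref{lem:arcs}(c) and~\eqref{eq:gamma} give
\[ n>\sum_j\gamma_j\geq m-\frac{km}{T+1}-4T(k+1)\geq m-(4k+2)\sqrt m, \]
against the hypothesis. Therefore $n_j=\gamma_j\leq c_j(\sigma)$ for all $j$.
\end{proof}

\section{Messages with Arbitrary Delays}\label{sec:general}

For a general instance, we pack the messages with frequent delays into long blocks, and we use Theorem~\ref{th:few} to fill almost the whole period with such blocks. The blocks that are not needed are chosen at random and cut into slots. The remaining messages have scattered delays, which allows a randomized greedy algorithm to place all of them in these slots. We begin with this algorithm.

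\subsection{Tail Bounds}

We use three classical inequalities, see for instance~\cite{McD}.
\begin{itemize}
\item (Chernoff) A binomial variable of mean $\nu$ is less than $(1-\varepsilon)\nu$ with probability at most $\exp(-\varepsilon^2\nu/2)$.
\item (Azuma) A martingale with at most $r$ increments, each of absolute value at most $c$, ends at least $s$ below its initial value with probability at most $\exp(-s^2/(2rc^2))$.
\item (McDiarmid) A function of at most $r$ independent variables, each of which can change its value by at most $c$, is at least $s$ below its mean with probability at most $\exp(-2s^2/(rc^2))$.
\end{itemize}
We also need an upper tail bound under negative correlation, in the style of Panconesi and Srinivasan~\cite{PS}.

\begin{lemma}\label{lem:tail}
Let $\xi_1,\dots,\xi_r$ be random variables with values in $[0,b]$. Let $\nu_1,\dots,\nu_r\geq0$ satisfy $\EE\prod_{l\in J}\xi_l\leq\prod_{l\in J}\nu_l$ for every set $J$. If $\sum_l\nu_l\leq\nu$ and $0<s\leq2\nu$, then
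\[ \Pr\Big(\sum_l\xi_l\geq\sum_l\nu_l+s\Big)\leq\exp\Big(-\frac{s^2}{4b\nu}\Big). \]
\end{lemma}
\begin{proof}
Let $\lambda=s/(2b\nu)$. Since $\lambda b\leq1$, we have $e^{\lambda\xi_l}\leq1+(\lambda+\lambda^2b)\xi_l$. Expanding the product of these bounds gives $\EE\exp(\lambda\sum\xi_l)\leq\exp((\lambda+\lambda^2b)\sum\nu_l)$. By Markov's inequality, the probability is at most $\exp(\lambda^2b\nu-\lambda s)$, which is the stated bound.
\end{proof}

\subsection{Weighted Greedy}\label{sec:greedy}

Let $X$ and $Y$ be disjoint finite sets of \textbf{slots}. Each of $N$ messages has a set $E_i\subseteq X\times Y$ of \textbf{options}. We assume that $E_i$ is a matching, that is, it covers each slot at most once. The aim is to choose one option per message without using a slot twice.

\begin{lemma}\label{lem:greedy}
Let $m$ be larger than an absolute constant, and let $N,|X|,|Y|\leq m$. Let $M,D>0$, $\Gamma\geq1$ and $0<\eta\leq1/6$ satisfy
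\[ N\leq(1-6\eta)M,\qquad \eta^2D\geq\Gamma\ln^2m,\qquad \eta^6D^2\geq M\ln^2m. \]
Assume that:
\begin{itemize}
\item[(i)] $|E_i|\geq D$ for $1\leq i\leq N$;
\item[(ii)] for $1\leq t\leq N$, every slot is covered by at most $(t/M+\eta)D$ of the sets $E_1,\dots,E_t$;
\item[(iii)] $\sum_{i\,:\,e\in E_i}(1-i/M)^{-1}\leq\Gamma$ for every $e\in X\times Y$.
\end{itemize}
Then there are options $e_i\in E_i$, for $1\leq i\leq N$, no two of which share a slot.
\end{lemma}
\begin{proof}
The algorithm \weighted maintains a weight $W_z(t)$ for each slot $z$, starting from $W_z(0)=1$. Let
\[ Z_j(t)=\frac1D\sum_{(x,y)\in E_j}W_x(t)W_y(t). \]
Step $t\in\{1,\dots,N\}$ is \emph{performed} if all earlier steps were performed and
\begin{equation}\label{eq:go}
Z_t(t-1)\geq1-\eta,\qquad W_z(t-1)\leq\frac{2}{1-t/M}\ \text{ for all }z.
\end{equation}
If it is not performed, the weights do not change. If it is, the algorithm draws $e_t=(x,y)\in E_t$ with probability $W_x(t-1)W_y(t-1)/(DZ_t(t-1))$. Let $p_z$ be the probability, given the past, that $e_t$ contains $z$. The new weight $W_z(t)$ is $0$ if $z\in e_t$, and $W_z(t-1)/(1-p_z)$ otherwise.

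Let $p=1/(\eta^2D)\leq1/4$. At the start of a performed step, all weights are at most $1/(3\eta)$. Hence every product $W_xW_y/D$ is at most $p/9$, and $p_z\leq p$. Moreover $\sum_{x\in X}p_x=\sum_{y\in Y}p_y=1$. A used slot has weight $0$ and is never drawn again, so it is enough to show that all steps are performed with positive probability.

\emph{The sums $Z_j$ stay large.} In a performed step, at most two terms of $Z_j$ are set to $0$. Every other term is multiplied by $1/((1-p_x)(1-p_y))\leq1+2(p_x+p_y)$. As $E_j$ is a matching, $Z_j$ loses at most $2p/9$ and gains at most $4p/9$, so it changes by at most $p$. In conditional expectation, the term of $(x,y)$ is multiplied by at least
\[ \frac{1-p_x-p_y}{(1-p_x)(1-p_y)}\geq1-2p_xp_y\geq1-2p\,p_x. \]
The conditional expectation of the change of $Z_j$ is thus at least $-p^2$. Over all steps, these expectations sum to at least $-Mp^2\geq-\eta/2$. Subtracting them from the changes leaves a martingale with increments bounded by $2p$. Since $Z_j(0)\geq1$ by (i), Azuma's inequality gives
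\begin{equation}\label{eq:Z}
\Pr\big(Z_j(j-1)<1-\eta\big)\leq\exp\Big(-\frac{\eta^6D^2}{32M}\Big)\leq e^{-(\ln^2m)/32}.
\end{equation}

\emph{The weights stay small.} Let $y_1,\dots,y_r$ be distinct slots of $Y$, and fix times $t_1,\dots,t_r$. The option $e_t$ contains at most one of these slots. In conditional expectation, a performed step $t$ therefore multiplies $\prod_lW_{y_l}(\min(t,t_l))$ by $(1-\sum p_{y_l})/\prod(1-p_{y_l})\leq1$, where the sum and the product run over the $l$ with $t_l\geq t$. Hence
\begin{equation}\label{eq:neg}
\EE\prod_lW_{y_l}(t_l)\leq1.
\end{equation}
Fix $x\in X$ and $t\leq N$. For $y\in Y$, let $I_y=\{i\leq t \mid (x,y)\in E_i\}$, and define
\[ \nu_y=\frac{|I_y|}{D},\qquad \xi_y=\frac1D\sum_{\substack{i\in I_y\\ i\text{ performed}}}W_y(i-1),\qquad U_x(t)=\sum_{y\in Y}\xi_y. \]
By~\eqref{eq:go} and (iii), we have $\xi_y\leq2\Gamma/D$. For $J\subseteq Y$, bound each $\xi_y$ by the sum over all of $I_y$, expand the product and apply~\eqref{eq:neg}. This gives $\EE\prod_{y\in J}\xi_y\leq\prod_{y\in J}\nu_y$. By (ii), $\sum_y\nu_y\leq t/M+\eta\leq1$. Lemma~\ref{lem:tail}, with $\nu=1$ and $s=\eta$, yields
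\begin{equation}\label{eq:U}
\Pr\big(U_x(t)\geq t/M+2\eta\big)\leq\exp\Big(-\frac{\eta^2D}{8\Gamma}\Big)\leq e^{-(\ln^2m)/8}.
\end{equation}
The same holds for the slots of $Y$, with the roles of $X$ and $Y$ exchanged.

\emph{All steps are performed.} There are at most $m+2m^2$ events in~\eqref{eq:Z} and~\eqref{eq:U}, so with positive probability none of them occurs. In that case, assume that steps $1,\dots,t-1$ were performed. The first condition of~\eqref{eq:go} holds. Let $x$ be an unused slot, say in $X$. A step $i<t$ with $(x,y)\in E_i$ decreased $1/W_x$ by
\[ \frac{p_x}{W_x(i-1)}=\frac{W_y(i-1)}{DZ_i(i-1)}, \]
and the other steps left it unchanged. Since $t/M\leq1-6\eta$, we get
\[ \frac{1}{W_x(t-1)}\geq1-\frac{U_x(t-1)}{1-\eta}\geq1-\frac{t/M+2\eta}{1-\eta}\geq1-\frac tM-3\eta\geq\frac{1-t/M}{2}. \]
This is the second condition of~\eqref{eq:go}, so step $t$ is performed.
\end{proof}

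\subsection{Blocks and Slots}

From now on, $m$ is larger than a suitable absolute constant, and
\[ \varepsilon=m^{-1/9}\ln m,\qquad L=\lceil1/\varepsilon\rceil,\qquad \mu=m^{2/3}. \]
Note that $L\leq2/\varepsilon\leq m^{1/9}$ and $\varepsilon^3m=\mu\ln^3m$. We consider an instance with $n\leq(1-80\varepsilon)m$.

The \textbf{class} of message $i$ is $\lfloor d_i/L\rfloor$. A class and its messages are \textbf{heavy} if it has more than $\mu$ messages, and \textbf{light} otherwise. There are at most $m^{1/3}$ heavy classes. Let $N$ be the number of light messages. The classes cut the circle of delays into arcs, all but at most one of length $L$. Therefore:
\begin{equation}\label{eq:three}
\text{an arc of length at most $L$ contains delays from at most three classes.}
\end{equation}

\paragraph*{Placing the Blocks}

Let $\mathcal A$ consist of $0$ and of the meta-delays of the heavy messages, so that $|\mathcal A|\leq2Lm^{1/3}$. For $a\in\mathcal A$, let $n_a$ be the number of heavy messages of meta-delay $a$. A \textbf{block} of type $a$ is a fictitious message of size $L$ and delay $a$. By Lemma~\ref{lem:train}, it can carry $L-1$ messages of meta-delay $a$. Let
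\[ b_a=\frac{n_a}{L-1}+L^3,\qquad \rho=\frac{L\sum_ab_a}{(1-\varepsilon)^2m},\qquad \theta=1-\rho. \]
We have $L/(L-1)\leq1/(1-\varepsilon)$ and $L^4|\mathcal A|\leq2m^{8/9}=o(\varepsilon m)$. Hence $0<\rho m\leq n-N+4\varepsilon m$, which gives
\begin{equation}\label{eq:theta}
\theta m\geq N+76\,\varepsilon m,\qquad 76\,\varepsilon\leq\theta<1.
\end{equation}

We create $B_a=\lceil b_a/((1-\varepsilon)\rho)\rceil$ blocks of type $a$. Their total size satisfies
\[ (1-\varepsilon)m\leq L\sum_aB_a\leq(1-\varepsilon)m+L|\mathcal A|. \]
The blocks form an instance of size $L$ and period $m$, whose meta-delays $\lfloor a/L\rfloor$ take $k\leq m^{1/3}+1$ values. Both $L|\mathcal A|$ and $(4k+2)\sqrt{mL}$ are $O(m^{8/9})=o(\varepsilon m)$, so
\[ \sum_aB_a\leq\frac mL-(4k+2)\sqrt{\frac mL}. \]
By Theorem~\ref{th:few}, the blocks have a valid assignment, which we fix.

\paragraph*{Drawing the Slots}

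Each block occupies an arc of length $L$ in each period. The \textbf{core} of such an arc $[s,s+L)$ is $[s,s+L-2)$. We make the following random choices, all independent.
\begin{itemize}
\item Each block is \textbf{released} with probability $\theta$, and \textbf{kept} otherwise.
\item For each of the two arcs $[s,s+L)$ of each block, we draw $\varphi$ uniformly in $[0,1+\varepsilon)$. We mark the points $s+\varphi+r(1+\varepsilon)$, for the integers $r\geq0$ with $\varphi+r(1+\varepsilon)<L-2$.
\end{itemize}
A subset $I$ of a core contains $|I|/(1+\varepsilon)$ marked points in expectation. The slots are the marked points of the released blocks. Those of the first period form $X$, and those of the second period form $Y$. In each period, the arcs $[z,z+1+\varepsilon)$ that start at the slots are disjoint and lie inside released blocks. The options of a light message $i$ are
\[ E_i=\{(x,y)\in X\times Y \mid y\in x+d_i+[0,\varepsilon)\}. \]
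They form a matching, since two slots of the same period are at distance more than $1$.

\paragraph*{Ordering the Light Messages}

In a light class with $g$ messages, we give the messages the keys $1/g,2/g,\dots,1$. We then number all light messages from $1$ to $N$ by nondecreasing key. This order does not depend on the random choices. The parameters for Lemma~\ref{lem:greedy} are
\[ M=\theta m,\qquad \eta=\frac{12\,\varepsilon}{\theta},\qquad D=(1-9\varepsilon)\,\varepsilon\theta^2m,\qquad \Gamma=3\mu\ln m. \]
By~\eqref{eq:theta}, we have $\varepsilon\leq\eta\leq1/6$ and $N\leq(1-6\eta)M$. Moreover,
\[ \eta^2D\geq\varepsilon^3m\cdot144(1-9\varepsilon)\geq\Gamma\ln^2m,\qquad \frac{\eta^6D^2}{M}\geq\varepsilon^8m\geq\ln^2m. \]

\begin{lemma}\label{lem:slots}
With positive probability, at least $n_a/(L-1)$ blocks of type $a$ are kept for every $a\in\mathcal A$, and conditions (i), (ii) and (iii) of Lemma~\ref{lem:greedy} hold.
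\end{lemma}
\begin{proof}
The number of kept blocks of type $a$ is binomial, with mean at least $b_a/(1-\varepsilon)\geq L^3$. By Chernoff's inequality, it is less than $b_a$ with probability at most $\exp(-\varepsilon^2L^3/2)\leq e^{-L/2}$.

\emph{Condition (i).} Let $C_1$ and $C_2$ be the unions of the cores in the two periods. Each has length at least $(1-\varepsilon)(1-2/L)m\geq(1-3\varepsilon)m$. Two blocks, distinct or not, are both released with probability at least $\theta^2$, and the marks of the two periods are independent. Hence
\[ \EE|E_i|\geq\frac{\theta^2}{(1+\varepsilon)^2}\int_0^\varepsilon|C_1\cap(C_2-d_i-u)|\,du\geq\frac{(1-6\varepsilon)\,\varepsilon\theta^2m}{(1+\varepsilon)^2}\geq D+\varepsilon^2\theta^2m. \]
There are at most $m/L$ blocks, and the choices made for one block change $|E_i|$ by at most $2L$. By McDiarmid's inequality,
\[ \Pr(|E_i|<D)\leq\exp\Big(-\frac{\varepsilon^4\theta^4m}{2L}\Big)\leq\exp\Big(-\frac{\varepsilon^9m}{4}\Big)=e^{-(\ln^9m)/4}. \]

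\emph{Condition (ii).} Fix $t\leq N$ and a block $\beta$, and condition on the choices made for $\beta$. Let $x$ be one of its at most $2L$ marked points. We assume that $x$ is in the first period, the other case being symmetric. For a block $\beta'$, let $\xi_{\beta'}$ be the number of $i\leq t$ such that $x+d_i+[0,\varepsilon)$ contains a slot of $\beta'$ in the second period. The delays of these messages lie in an arc of length $L$, so $\xi_{\beta'}\leq3\mu$ by~\eqref{eq:three}. The variables $\xi_{\beta'}$ with $\beta'\neq\beta$ are independent, and their expectations sum to at most $t\varepsilon\theta\leq\varepsilon\theta^2m$.

We apply Lemma~\ref{lem:tail} with $b=3\mu$, $\nu=\varepsilon\theta^2m$ and $s=\varepsilon^2\theta m$. Except with probability $\exp(-\varepsilon^3m/(12\mu))=e^{-(\ln^3m)/12}$, the number of sets among $E_1,\dots,E_t$ that cover $x$ is at most
\[ t\varepsilon\theta+\varepsilon^2\theta m+3\mu\leq\Big(\frac tM+\frac{2\varepsilon}{\theta}\Big)\varepsilon\theta^2m\leq\Big(\frac tM+\frac{2\varepsilon}{\theta}+10\varepsilon\Big)D\leq\Big(\frac tM+\eta\Big)D. \]
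Here we used $3\mu\leq\varepsilon^2\theta m$, then $t/M+2\varepsilon/\theta\leq1$ and $\varepsilon\theta^2m\leq(1+10\varepsilon)D$.

We have excluded $O(m^2)$ events, each of probability $o(m^{-2})$, so with positive probability none occurs.

\emph{Condition (iii).} This condition always holds. At most $\kappa N$ messages have a key less than or equal to $\kappa$. The message of key $r/g$ in a class of $g$ messages thus has a number $i\leq(r/g)N$. For this message, $(1-i/M)^{-1}$ is at most $g/(g-r)$ if $r<g$, and at most $1/(6\eta)$ if $r=g$. The sum over the class is at most
\[ g(1+\ln g)+\frac1{6\eta}\leq\mu\Big(1+\frac23\ln m\Big)+m^{1/9}\leq\mu\ln m. \]
By~\eqref{eq:three}, the messages that share an option belong to at most three classes.
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $m_0$ such that every instance of \pma with $m=P/\tau\geq m_0$ and load at most $1-80\,m^{-1/9}\ln m$ has a valid assignment.
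\end{theorem}
\begin{proof}
Rescale time so that $\tau=1$, and fix random choices that satisfy Lemma~\ref{lem:slots}. By Lemma~\ref{lem:train}, all heavy messages fit in the kept blocks. By Lemma~\ref{lem:greedy}, the light messages have options $(x_i,y_i)\in E_i$ with no slot in common. We give light message $i$ the offset $y_i-d_i\in[x_i,x_i+\varepsilon)$. It then stays inside $[x_i,x_i+1+\varepsilon)$ in the first period and uses $[y_i,y_i+1)$ in the second. In each period, these arcs are disjoint and lie in released blocks, so there is no collision. We return to the original unit of time and apply Lemma~\ref{lem:round}.
\end{proof}

\section{Instances without Assignment}\label{sec:lower}

We now show that the order $\sqrt m$ in Theorem~\ref{th:few} cannot be improved. The instance has two delays, $0$ and $d$, where $d$ is far from every multiple of $\tau$. Keeping the two kinds of messages apart wastes a time of order $d$. Mixing them wastes a time of order $\tau$ in every window of length $d$. The two losses are comparable when $d$ is of order $\tau\sqrt m$. In this section, times are integers again.

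\begin{theorem}\label{th:lower}
Let $\tau\geq2$, $m=P/\tau\geq16$ and $n\geq m-\sqrt m/10$. Let $d=\lceil\sqrt m/2\rceil\tau+\lfloor\tau/2\rfloor$. The instance with $\lfloor n/2\rfloor$ messages of delay $d$ and $\lceil n/2\rceil$ messages of delay $0$ has no valid assignment.
\end{theorem}
\begin{proof}
We have $\tau\sqrt m/2\leq d\leq\tau(\sqrt m+3)/2<P$. Assume that a valid assignment exists, so that $n\leq m$, and repeat it periodically over $\ZZ$. At each contention point, the number of idle times per period is
\[ s=P-n\tau\leq\tau\sqrt m/10\leq d/5. \]
Let $U$ and $V$ be the sets of times used at the first contention point by the messages of delay $d$ and of delay $0$, respectively. The density $\lfloor n/2\rfloor/m$ of $U$ lies in $[1/4,1/2]$.

We first show that every window of length $d$ meets both $U$ and $V$. The times used at the second contention point are $V\cup(U+d)$, and $V$ is disjoint from $U$. Every time of $U\setminus(U+d)$ is thus idle there, so this set has at most $s$ elements per period. Let $F(t)=|U\cap[t,t+d)|$. The difference $F(t+1)-F(t)$ is at most $1$, and it equals $1$ only if $t+d\in U\setminus(U+d)$. Since $F$ is periodic, any two of its values differ by at most $s$. Its mean lies in $[d/4,d/2]$. Hence, for every $t$,
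\[ |U\cap[t,t+d)|\geq d/4-s>0,\qquad |V\cap[t,t+d)|\geq d-(d/2+s)-s>0. \]

Fix $t$. At the first contention point, a message of delay $0$ starts at some time $o$, and a message of delay $d$ starts at some time $o'$, with $o,o'\in[t-\tau,t+d)$. At the second contention point, they start at $o$ and $o'+d$. Let $s_1$ be the number of idle times between $o$ and $o'$ at the first point, and $s_2$ the number of idle times between $o$ and $o'+d$ at the second. The number of used times between two starting times is a multiple of $\tau$. Thus $s_1\equiv\pm(o'-o)$ and $s_2\equiv\pm(o'+d-o)$ modulo $\tau$, and $d\equiv\pm s_1\pm s_2$ for some choice of signs. Since $d$ is at distance $\lfloor\tau/2\rfloor$ from $\tau\ZZ$, we get $s_1+s_2\geq\lfloor\tau/2\rfloor\geq\tau/3$.

The times counted by $s_1$ lie in $[t-\tau,t+d)$, and those counted by $s_2$ lie in $[t-\tau,t+2d)$. Summing over $P$ consecutive values of $t$ gives $s(3d+2\tau)\geq P\tau/3=m\tau^2/3$. On the other hand, since $\sqrt m\geq4$,
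\[ s(3d+2\tau)\leq\tau^2\,\frac{\sqrt m}{10}\cdot\frac{3\sqrt m+13}{2}\leq\frac{5}{16}\,m\tau^2, \]
which is a contradiction.
\end{proof}

\section{Conclusion}

On a link with room for $m$ messages of a common size $\tau\geq2$, the idle fraction that guarantees a schedule without buffering is $O(m^{-1/9}\ln m)$ and $\Omega(m^{-1/2})$. It is $\Theta(m^{-1/2})$ when the number of distinct delays is bounded by a constant $k\geq2$.

The first limitation is the gap between these exponents for arbitrary delays. Our proof applies Theorem~\ref{th:few} with $k$ of order $m^{1/3}$, so a smaller power of $k$ in that theorem would improve the exponent $1/9$. The constants in Theorem~\ref{th:main} also make it an asymptotic result. For a network of a few hundred antennas with arbitrary delays, our guarantee is the load $1/2$ of Theorem~\ref{th:half}.

The second limitation is algorithmic. The thresholds of \proposals are obtained from a fixed point theorem, and we do not know how to compute them efficiently. It remains open whether a polynomially small idle fraction can always be reached in polynomial time.

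\end{document}
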